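# Root Sampling without Stationarity: An Asymptotic de Finetti Theorem for Exploring Agents with State Uncertainty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian planners for multiagent systems with state uncertainty treat the environment and the other agents as one fixed but unknown system, drawn once at the root of each simulation. Other agents may adapt, however, and it is unclear when this treatment remains valid. We give a condition that refers only to the agent's own actions and observations, which come from finite sets. Suppose that the probabilities of the $d!$ histories obtained by reordering any $d$ adjacent blocks obey one fixed nontrivial linear relation. Exchangeability is the case $d=2$, and every prior over $n$-state POMDPs obeys such a relation with $d=2n$. We prove that, under every policy that keeps exploring, the conditional law of the future then almost surely approaches the set of mixtures of fixed systems of linear dimension at most $d/2$. The convergence is in total variation, uniformly over all future policies and horizons. No stationarity, recurrence or hidden state is assumed, and the limit may depend on how the agent has played. We derive an exact representation under a recurrence condition and a finite-horizon version that tolerates small violations of the relation. For observed rewards, we also obtain a single policy that asymptotically earns the best long-run average reward still available in every such system.

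## 1. INTRODUCTION

An agent that joins a team rarely knows the dynamics of the domain or the controllers of its teammates, and it usually cannot see their internal states. Oliehoek and Amato [15] proposed to fold all of these unknowns into one partially observable Markov decision process (POMDP) and to learn it with the Bayes-adaptive methods of [17]. They made planning in the resulting Bayes-adaptive best-response model (BA-BRM) cheaper by *root sampling*: the planner draws one dynamics function at the start of a simulation and keeps it throughout. Their central lemma shows that this is exact for Dirichlet counts, even though the counts change at every simulated step.

That lemma says that one particular adapting system cannot be told apart from a fixed unknown one. The framework needs this more broadly, because other agents may learn, commit to conventions or be taught. Oliehoek and Amato note that such agents can be accommodated by enlarging the set of internal states, and they leave uncertainty about that set to future work. But enlargement may require infinitely many states, and the agent has no direct way to check how many there are. We therefore ask which *observable* property of a multiagent system allows it to be treated as a fixed unknown system of finite size.

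Classical answers cover systems without hidden state. Exchangeable sequences are mixtures of i.i.d. sequences [3], and recurrent sequences whose probabilities depend only on the initial state and the transition counts are mixtures of Markov chains [4]. Neither applies here. Transition counts are hidden, the agent chooses its actions adaptively, and an adaptive teammate may never return to its initial behavior.

In this paper, we show that any *rearrangement identity*, meaning a fixed linear relation among the probabilities of reordered histories, suffices in the limit. Our main result (Theorem 1) is that an identity on $d$ blocks makes root sampling from systems of dimension at most $d/2$ asymptotically exact along every exploring policy. The guarantee covers all rollout policies and unlimited depth, including plans that the agent never executes. Some identity is necessary for exact root sampling in bounded dimension. Examples show that the limit, the dimension bound and some exploration requirement are all needed.

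Three consequences follow. For recurrent systems, the identity characterizes exact root sampling (Corollary 1). For bounded depth and uniformly positive exploration, it need only hold approximately and on average (Theorem 2). With observed rewards, one policy learns a long-run best response without knowing the identity or the number of internal states (Theorem 3).

Our results concern representation and learnability, and we make no claim of computational efficiency. Size is measured by linear dimension, as in predictive state representations [20].

## 2. BACKGROUND

We first describe an interactive system from one agent's point of view, and then recall root sampling and two results from algebra.

### 2.1 Processes

The agent has finite sets $\mathcal A$ of actions and $\mathcal Z$ of observations. A *word*, or history, is a finite sequence of pairs $az$. A *process* is a function $p$ from words to $[0,1]$ with $p(\emptyset)=1$ and

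$$\sum_z p(w\,az)=p(w)\qquad\text{for all } w,a. \tag{2.1}$$

Here $p(w)$ is the probability of the observations in $w$ when its actions are played. Any environment together with any other agents, adaptive or not, defines a process. So do the predictions of any Bayesian learner.

For a policy $\pi$, let $\pi(w)$ be the product of its action probabilities along $w$, and let $\pi_h$ be its continuation after $h$. A history $h$ has probability $\pi(h)p(h)$. If $p(h)>0$, the *conditional* $p_h(v)=p(hv)/p(h)$ is again a process. We write $p_t$ for the conditional after the random history $h_t$ of length $t$.

Policy weights are characterized by nonnegativity and affine constraints: $\pi(\emptyset)=1$, and $\pi(w\,az)$ is independent of $z$ and sums over $a$ to $\pi(w)$. Thus an affine combination of policies that is nonnegative on words of length $L$ is a policy for $L$ steps.

### 2.2 Root Sampling

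The *dimension* of $p$ is the dimension of the linear span of its conditionals [20]. An $n$-state POMDP has dimension at most $n$. In a basis of conditionals, a process of dimension $r$ has the form

$$p(a_1z_1\cdots a_tz_t)=b\,M_{a_1z_1}\cdots M_{a_tz_t}\mathbf 1 \tag{2.2}$$

with fixed real $r\times r$ matrices.

The set $\mathcal P$ of processes is compact and metrizable under pointwise convergence. Those of dimension at most $n$ form a closed subset $\mathcal D_n$. We define

$$\mathcal R_n=\Big\{\int q\,\mu(dq):\ \mu\text{ a probability measure on }\mathcal D_n\Big\}.$$

This compact convex set consists of the processes that can be simulated by drawing one system of dimension at most $n$ at the root, independently of the rollout policy. Lemma 1 of [15] shows that a BA-BRM with $n$ underlying states belongs to $\mathcal R_n$.

We measure error with the norm

$$\|\varphi\|=\sup_{\pi,t}\sum_{|h|=t}\pi(h)\,|\varphi(h)|,$$

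and write $\operatorname{dist}$ for the corresponding distance to a set. If $\|p-q\|\le\varepsilon$, then every policy has the same value under $p$ and $q$ up to $\varepsilon$. This holds for every $[0,1]$-valued return that is a measurable function of the entire future history.

### 2.3 Polynomial Identities

The *standard polynomial* in noncommuting variables is
$$s_d=\sum_{\sigma\in S_d}\operatorname{sgn}(\sigma)\,y_{\sigma(1)}\cdots y_{\sigma(d)}.$$
We use the following published results.

**Amitsur–Levitzki [1].** The polynomial $s_{2n}$ vanishes on $n\times n$ matrices over every commutative ring. No nonzero multilinear polynomial of degree less than $2n$ vanishes on the real $n\times n$ matrices.

**Kemer [12]** (see [10, Theorem 1.5]). If a nonzero polynomial vanishes on a finitely generated associative algebra over a field of characteristic zero, then for some $K$ the *Capelli polynomial* $\sum_{\sigma\in S_K}\operatorname{sgn}(\sigma)\,x_{\sigma(1)}y_1\cdots x_{\sigma(K)}y_K$ also vanishes on it.

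## 3. REARRANGEMENT IDENTITIES: A GENERAL FORMULATION

In this section, we state our assumptions on the surroundings and on the agent's policy, followed by the main result.

### 3.1 The Environment and the Other Agents

Let $g=\sum_{\sigma\in S_d}\alpha_\sigma\,y_{\sigma(1)}\cdots y_{\sigma(d)}$ have real coefficients, not all zero. A process $p$ *satisfies the rearrangement identity* $g$ if

$$\sum_{\sigma\in S_d}\alpha_\sigma\;p\big(u\,w_{\sigma(1)}\cdots w_{\sigma(d)}\,v\big)=0 \tag{3.1}$$

for all words $u,w_1,\dots,w_d,v$, possibly empty. Empty words force $\sum_\sigma\alpha_\sigma=0$, which we assume from now on. Conditioning and mixing preserve (3.1). The identity $s_2$ is exchangeability.

Let $n(g)$ be the largest $n$ such that $g$ vanishes on the real $n\times n$ matrices. Then $1\le n(g)\le d/2$ and $n(s_{2n})=n$. By (2.2),

$$\text{every process in }\mathcal R_{n(g)}\text{ satisfies }g. \tag{3.2}$$

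### 3.2 Exploration

A policy is *exploring* if there are deterministic numbers $\delta_t\ge0$ such that $\pi(a\mid h)\ge\delta_{|h|}$ for all $a,h$, and

$$\sum_t\rho_t(L)=\infty\quad\text{for every }L\ge1,\qquad\text{where }\rho_t(L)=\delta_t\cdots\delta_{t+L-1}.$$

The policy may otherwise depend on the history in any way. For example, it may follow any planner and randomize with probability $1/\log(t+3)$, or insert increasingly long random bursts at arbitrarily sparse fixed times. Continuations of exploring policies are exploring.

### 3.3 Asymptotic Soundness of Root Sampling

THEOREM 1. *Let $p$ satisfy a rearrangement identity $g$. Under every exploring policy,*

$$\operatorname{dist}\big(p_t,\mathcal R_{n(g)}\big)\longrightarrow0$$

*almost surely and in expectation.*

The proof is in Section 5. The mixture that approximates $p_t$ may depend on the history so far, but the same mixture works for all future policies. The agent's early actions may therefore determine which system it ends up facing, but its remaining ability to influence that choice tends to zero.

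## 4. SPECIALIZED MODELS

Here we give models that satisfy an identity, and examples that delimit Theorem 1.

### 4.1 Count-Based Models

Suppose that, for a finite set $\mathcal S$ and an arbitrary function $\Lambda$,

$$p(w)=\sum_{s_0,\dots,s_{|w|}\in\mathcal S}\Lambda\big(s_0,\chi(s_{0:|w|},w)\big), \tag{4.1}$$

where $\chi$ counts the quadruples $(s,a,s',z)$ along the hidden path. Then $p$ satisfies $s_{2|\mathcal S|}$. To see this, give the matrices $M_{az}$ distinct commuting indeterminates as entries. The right side of (4.1) is a fixed linear functional of the matrix product along $w$, so the Amitsur–Levitzki theorem applies. In a BA-BRM, $\Lambda$ is an initial probability times a ratio of Gamma functions.

The form (4.1) also covers teammates that revise their controllers. Suppose that the aggregate dynamics are replaced at $k$ scheduled times, each time by an arbitrary function of the counts from earlier phases. Add the phase index to the state. The enlarged counts determine whether a hidden path respects the schedule, and they determine its probability. The process therefore satisfies $s_{2(k+1)|\mathcal S|}$, whatever the revision times and rules.

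### 4.2 Limits of the Theorem

The first two examples satisfy $g=(y_1y_2-y_2y_1)(y_3y_4-y_4y_3)$, for which $n(g)=1$.

**The limit is needed.** With one action and observations $\pm1$, let
$$p(z_1\cdots z_t)=2^{-t}\Big(1+\sum_{k\le t}c_kz_k\Big),\qquad \sum_k|c_k|<1.$$
Each summand depends on at most one position, so one of the two commutators annihilates it. If $c_k=3^{-k}$, no conditional is exchangeable, so $p_t\notin\mathcal R_1$ for all $t$.

If instead a single coefficient $c_k$ equals $1/2$ and the rest vanish, the mean of $(z_k-z_{k+1})/2$ shows that $\operatorname{dist}(p_t,\mathcal R_1)\ge1/4$ for $t<k$. Hence no rate in Theorem 1 can be uniform over $p$.

**Exploration is needed.** Let the actions be *wait* and *commit*, and fix a binary sequence $(b_k)$ that is not eventually periodic. The observation is $0$ before the first commit. If that commit follows $k$ waits, the observation is $b_k$ from then on. If $uw_1w_2$ contains a commit, the second commutator annihilates (3.1), and otherwise the first does.

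Suppose that the agent always waits. Whenever $b_t\ne b_{t+1}$, the observation received for committing two steps from now is reversed by changing the next action. In $\mathcal R_1$ its law cannot depend on that action, so $\operatorname{dist}(p_t,\mathcal R_1)\ge1$.

This process lies in no $\mathcal R_N$. It has infinitely many distinct $\{0,1\}$-valued conditionals and hence infinite dimension, and a deterministic process is not a nontrivial mixture.

**The dimension is sharp.** The $n$-state cycle that emits $1$ every $n$th step and $0$ otherwise satisfies every $g$ with $n(g)=n$. Its finitely many conditionals are deterministic and have dimension $n$, so they stay at positive distance from $\mathcal R_{n-1}$.

*Remark 1.* Some processes of finite dimension are not finite POMDPs [9], and identities cannot exclude them. If all $n$-state POMDPs satisfy $g$, then the cycle and Theorem 1 give $n(g)\ge n$, so all of $\mathcal D_n$ satisfies $g$.

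## 5. SOUNDNESS OF ROOT SAMPLING

Fix $g$ and write $n=n(g)$. The proof of Theorem 1 has three steps. We first construct one policy that drives $p_t$ toward *signed* mixtures of fixed systems. We then show that every exploring policy does so. Finally, we remove the signs.

### 5.1 Notation and Tools

Let $\mathcal F$ be the algebra of finite real linear combinations of words, with concatenation as product and the empty word as $1$. Let $\mathcal B$ be the space of real functions on words that satisfy (2.1) and have finite norm. We extend $\varphi\in\mathcal B$ linearly to $\mathcal F$ and define $\varphi\cdot f\in\mathcal B$ by $(\varphi\cdot f)(v)=\varphi(fv)$. Thus $p\cdot h=p(h)p_h$. Nonnegative $\varphi\in\mathcal B$ have $\|\varphi\|=\varphi(\emptyset)$.

A *test* of length $t$ is an element $\sum_{|w|=t}\pi(w)\gamma(w)\,w$, where $\pi$ is a policy and $|\gamma|\le1$. Words are tests. Tests are closed under negation, products, and averages of tests of equal length. Also, $\|\varphi\|=\sup|\varphi(f)|$ over tests $f$.

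For $\mathcal C\subseteq\mathcal B$, put

$$E^\pi_t(\varphi,\mathcal C)=\sum_{|h|=t}\pi(h)\operatorname{dist}(\varphi\cdot h,\mathcal C).$$

LEMMA 1. *Let $\mathcal C$ be a cone containing $0$ and closed under multiplication by words. Then $E^\pi_t(\varphi,\mathcal C)$ is nonincreasing in $t$. In particular, $\operatorname{dist}(\varphi\cdot w,\mathcal C)\le\operatorname{dist}(\varphi,\mathcal C)$. For a process $p$, the sequence $\operatorname{dist}(p_t,\mathcal C)$ is a supermartingale with mean $E^\pi_t(p,\mathcal C)$.*

PROOF. By (2.1), the sum in the definition of the norm is nondecreasing in $t$. We can therefore choose nearly maximizing policies of a common length for all $\varphi\cdot h$ with $|h|=t$, and append them to $\pi$. This gives $\sum_h\pi(h)\|\varphi\cdot h\|\le\|\varphi\|$. Applying it to $\varphi-\psi$ for $\psi\in\mathcal C$ gives $E^\pi_t(\varphi,\mathcal C)\le\operatorname{dist}(\varphi,\mathcal C)$. The assertions follow by using this bound after each history. □

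Write
$$U=\frac1{|\mathcal A|}\sum_{a,z}az,\qquad \bar U_N=\frac1N\sum_{k=1}^NU^k.$$
The test $U$ is one uniformly random step whose outcome is discarded, and $\varphi(fU)=\varphi(f)$ for $\varphi\in\mathcal B$.

Let $P_q$ be the law of the infinite history when a process $q$ is run with the uniform policy. Let $\mathcal E$ be the set of $Q\in\mathcal D_n$ for which $P_Q$ is shift-invariant and ergodic. Ergodicity gives

$$Q(f\bar U_Nf')\longrightarrow Q(f)\,Q(f')\qquad(f,f'\in\mathcal F). \tag{5.1}$$

Let $\mathcal G$ consist of the finite sums $\sum_w\int Q\cdot w\;\mu_w(dQ)$, where the $\mu_w$ are finite positive measures on $\mathcal E$. Put $\mathcal M=\mathcal G-\mathcal G$. Both sets satisfy the hypothesis of Lemma 1, and $\mathcal M$ is a linear space. Elements of $\mathcal G$ with value $1$ at $\emptyset$ belong to $\mathcal R_n$.

The next two lemmas are proved in the appendix.

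LEMMA 2. *Let $q$ be a process that satisfies $g$. Every sequence $N\to\infty$ has a subsequence along which $q\cdot\bar U_N$ converges pointwise to $\int Q\,\mu(dQ)$, for some probability measure $\mu$ on $\mathcal E$.*

For $\varphi,q\in\mathcal B$ with $|\varphi|\le q$, define $\lambda(h)=\varphi(h)/q(h)$, with $0/0=0$, and the *residual*

$$\Delta_h=\varphi\cdot h-\lambda(h)\,q\cdot h .$$

LEMMA 3. *(a) Given finitely many $\varphi$ dominated by the same $q$, there are $\pi$ and $t$ that make $\sum_{|h|=t}\pi(h)\|\Delta_h\|$ arbitrarily small for all of them at once.*

*(b) For an exploring $\pi$ and $L\ge1$, let $r_t=\sum_{|h|=t}\pi(h)\sum_{|v|=L}|\Delta_h(v)|$. Then $\sum_t\rho_t(L)\,r_t^2\le L|\mathcal A|^Lq(\emptyset)^2$.*

### 5.2 Exchanging Two Tests

Define

$$C_m(x_1,\dots,x_m;y_0,\dots,y_m)=\frac1{m!}\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,y_0x_{\sigma(1)}y_1\cdots x_{\sigma(m)}y_m,$$

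with $C_0=y_0$. If its arguments are tests, so is its value. Apply Kemer's theorem to the quotient of $\mathcal F$ by the ideal generated by the values of $g$. This gives $K\ge1$ such that

$$p\cdot C_K(x;y)=0\quad\text{for all arguments and all }p\text{ that satisfy }g. \tag{5.2}$$

Let $c=C_m(x;y)$. Split the monomial indexed by $\sigma$ at $x_i$, writing it as $u_{i\sigma}x_iv_{i\sigma}$. For all $e,f\in\mathcal F$,

$$
\begin{aligned}
c\,f\,e={}&\frac1{m!}\sum_{i=1}^m\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,u_{i\sigma}\,e\,v_{i\sigma}\,f\,x_i\\
&+(m+1)\,C_{m+1}(x_1,\dots,x_m,e;\,y_0,\dots,y_{m-1},y_mf,1).
\end{aligned} \tag{5.3}
$$

Indeed, in the last term the permutations that leave $e$ last contribute $cfe$. The others arise by transposing $e$ with some $x_i$, and they cancel the double sum.

The point of (5.3) is that $e$ follows $f$ on the left but precedes it in the double sum, while the connecting factors depend on neither. Let $\kappa_m(p)$ be the supremum of $|p(C_m(x;y))|$ over tests $x_i,y_i$ of all lengths. If $p$ satisfies $g$, then $\kappa_0(p)=1$ and $\kappa_K(p)=0$.

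LEMMA 4. *If $p$ satisfies $g$ and $c=C_m(x;y)$ has tests as arguments, then*
$$\operatorname{dist}(p\cdot c,\mathcal M)\le(m+1)\,\kappa_{m+1}(p).$$

PROOF. Let $f$ be a test. Use (5.3) with $fU^l$ in place of $f$ and with $e=U^k$. We have $p(cfU^lU^k)=p(cf)$, so averaging over $k\le N$ and $l\le N'$ gives

$$\Big|p(cf)-\frac1{m!}\sum_{i,\sigma}\operatorname{sgn}(\sigma)\,p\big(u_{i\sigma}\bar U_Nv_{i\sigma}f\bar U_{N'}x_i\big)\Big|\le(m+1)\kappa_{m+1}(p).$$

Each $p\cdot u_{i\sigma}$ is a finite linear combination of conditionals of $p$. By Lemma 2, along a subsequence that does not depend on $f$ or $N'$, each $p\cdot u_{i\sigma}\bar U_N$ converges pointwise to $\int Q\,\mu_{i\sigma}(dQ)$ for a finite signed measure $\mu_{i\sigma}$ on $\mathcal E$. Take this limit. Then let $N'\to\infty$, using (5.1) and dominated convergence. The subtracted term tends to $\psi(f)$, where

$$\psi=\frac1{m!}\sum_{i,\sigma}\operatorname{sgn}(\sigma)\int Q(x_i)\;Q\cdot v_{i\sigma}\;\mu_{i\sigma}(dQ)\in\mathcal M.$$

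Taking the supremum over $f$ finishes the proof. □

### 5.3 One Policy Reaches Signed Mixtures

LEMMA 5. *Let $p$ satisfy $g$. For finitely many $\varphi_j\in p\cdot\mathcal F$ and $\varepsilon>0$, there are a policy $\tau$ and a length $L\ge1$ with $E^\tau_L(\varphi_j,\mathcal M)\le\varepsilon$ for all $j$.*

PROOF. Fix $\eta\in(0,1)$ and put $\theta=\eta/(16K)$. We first show that some finite policy reaches a conditional within $\eta$ of $\mathcal M$ with probability at least $\theta^K/8$.

Let $m<K$ be the least index with $\kappa_{m+1}(p)<\theta\kappa_m(p)$. Then $\kappa_m(p)\ge\theta^K$. Choose tests $x_i,y_i$ so that $c=C_m(x;y)$ has $b:=|p(c)|\ge\kappa_m(p)/2$, and put $\varphi=p\cdot c$. By Lemma 4,
$$\operatorname{dist}(\varphi,\mathcal M)\le2K\theta b=\eta b/8.$$

Write the test $c$ as $\sum_w\tau(w)\gamma(w)w$. Put $\varphi_w=\tau(w)\,p\cdot w$ and $q=\sum_w\varphi_w$. Then $q$ is a process, $\varphi=\sum_w\gamma(w)\varphi_w$, and $|\varphi|\le q$. Lemma 3(a) gives $\pi$ and $t$ with

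$$\sum_w\sum_{|h|=t}\pi(h)\,\big\|\varphi_w\cdot h-\varphi_w(h)\,q_h\big\|\le\eta b/8, \tag{5.4}$$

where histories with $q(h)=0$ are omitted. Together with Lemma 1, this implies

$$\sum_h\pi(h)\,|\varphi(h)|\operatorname{dist}(q_h,\mathcal M)\le\eta b/4 .$$

Call $h$ *good* if $\operatorname{dist}(q_h,\mathcal M)\le\eta/2$. The other histories contribute at most $b/2$ to $\sum_h\pi(h)|\varphi(h)|$, and this sum is at least $|\varphi(\emptyset)|=b$. Hence $\sum_{h\text{ good}}\pi(h)q(h)\ge b/2$.

Now run $\tau$ on $p$ to produce $w$, and then start $\pi$ afresh to produce $h$. The pair has probability $\pi(h)\varphi_w(h)$, so $h$ is good with probability at least $b/2$. Inequality (5.4) says that $\mathbb E\|p_{wh}-q_h\|\le\eta b/8$, so this norm exceeds $\eta/2$ with probability at most $b/4$. Therefore $\operatorname{dist}(p_{wh},\mathcal M)\le\eta$ with probability at least $b/4\ge\theta^K/8$.

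This bound holds for every process that satisfies $g$, including the conditional reached after a failure. Make up to $k$ attempts, stop at the first success, and pad all branches to a common length. By Lemma 1, the expected final distance is at most $\eta+(1-\theta^K/8)^k$. This proves the lemma for the single function $p$.

For several functions, it suffices by linearity to treat $\varphi_j=p\cdot w_j$. Given a policy that works for the first $j-1$, extend it after each history $h$ with $p(w_jh)>0$ by a policy that works for $p_{w_jh}$, and pad again. Lemma 1 preserves the earlier bounds. □

### 5.4 Every Exploring Policy Reaches Signed Mixtures

The policy in Lemma 5 depends on the current conditional. It could become longer over time, so that random exploration never executes it. We use (5.3) a second time to obtain one finite policy that works at all times.

LEMMA 6. *If $p$ satisfies $g$ and $\pi$ is exploring, then $E^\pi_t(p,\mathcal M)\to0$.*

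PROOF. Let $\mathcal K$ be the linear space of all $\varphi\in p\cdot\mathcal F$ such that $E^\pi_t(\varphi,\mathcal M)\to0$ for *every* exploring $\pi$. It is closed under multiplication by words. Indeed, if $\pi'$ plays $a$ and then starts an exploring $\pi$, then $\pi'$ is exploring and $E^\pi_t(\varphi\cdot az,\mathcal M)\le E^{\pi'}_{t+1}(\varphi,\mathcal M)$. Put $\mathcal N=\mathcal M+\mathcal K$ and $\nu=\operatorname{dist}(\cdot,\mathcal N)$. Then $\nu$ is a seminorm, and Lemma 1 applies to $\mathcal N$.

We prove by downward induction on $m$ that $p\cdot C_m(x;y)\in\mathcal K$ whenever the arguments are words. The case $m=K$ is (5.2), and the case $m=0$ contains the lemma. Assume the claim for $m+1$, and fix $c=C_m(x;y)$, an exploring $\pi$ and $\varepsilon>0$.

By Lemma 5, choose $\tau$ and $L$ with
$$\frac1{m!}\sum_{i,\sigma}E^\tau_L(p\cdot u_{i\sigma},\mathcal M)\le\varepsilon .$$
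For words $h$ and $e$, equation (5.3) and the induction hypothesis give
$$\nu(p\cdot che)\le\frac1{m!}\sum_{i,\sigma}\nu(p\cdot u_{i\sigma}\,e\,v_{i\sigma}\,h\,x_i).$$
By Lemma 1, $\sum_{|h|=t}\pi(h)\,\nu(p\cdot u_{i\sigma}ev_{i\sigma}hx_i)\le\nu(p\cdot u_{i\sigma}e)$. Hence, with the same $\tau$ for every $t$,

$$\sum_{|h|=t}\pi(h)\sum_{|e|=L}\tau(e)\,\nu(p\cdot che)\le\varepsilon. \tag{5.5}$$

Write $\rho_t=\rho_t(L)$ and $b_t=E^\pi_t(p\cdot c,\mathcal N)$. For $|h|=t$ and $|e|=L$, we have $\pi_h(e)\ge\rho_t\ge\rho_t\tau(e)$. By Section 2.1, the first $L$ steps of $\pi_h$ are therefore a mixture of $\tau$, with weight $\rho_t$, and another policy. Applying (5.5) to the first part and Lemma 1 to the second gives

$$b_{t+L}\le\rho_t\varepsilon+(1-\rho_t)\,b_t .$$

Thus $\rho_t(b_t-\varepsilon)\le b_t-b_{t+L}$. The right side has partial sums at most $Lb_0$, whereas $\sum_t\rho_t=\infty$. Since $b_t$ is nonincreasing, its limit is at most $\varepsilon$. As $\varepsilon$ was arbitrary, $b_t\to0$.

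Finally, choose $t$ with $b_t<\varepsilon$, and choose $k_h\in\mathcal K$ with $\sum_{|h|=t}\pi(h)\operatorname{dist}(p\cdot ch-k_h,\mathcal M)<\varepsilon$. Then
$$E^\pi_{t+s}(p\cdot c,\mathcal M)\le\varepsilon+\sum_{|h|=t}\pi(h)\,E^{\pi_h}_s(k_h,\mathcal M).$$
The finite sum tends to zero as $s\to\infty$, because each $\pi_h$ is exploring. Hence $p\cdot c\in\mathcal K$. □

### 5.5 Removing the Signs

LEMMA 7. *For every process $q$, every $\psi\in\mathcal M$ and every exploring $\pi$,*
$$\lim_tE^\pi_t(q,\mathcal G)\le2\|q-\psi\|.$$

PROOF. Write $\psi=\int\psi_Q\,\mu(dQ)$, where $\mu$ is a finite positive measure on $\mathcal E$ and $\psi_Q=\sum_{w\in W}\beta_w(Q)\,Q\cdot w$, with $W$ finite and $|\beta_w|\le1$. Then $|\psi_Q|\le\bar\psi_Q:=\sum_{w\in W}Q\cdot w$. Let $\lambda_Q$, $\Delta_{Q,h}$ and $r_t(Q)$ be the quantities of Lemma 3(b) for this pair, with $L=n$.

Integrating that lemma gives $\sum_t\rho_t(n)\int r_t(Q)^2\,d\mu<\infty$. Along some subsequence of times, therefore, $r_t(Q)\to0$ for $\mu$-almost every $Q$.

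The residuals lie in $Q\cdot\mathcal F$, which has dimension at most $n$. The subspaces of $Q\cdot\mathcal F$ that vanish on all words of length at most $k$ decrease with $k$. Once two consecutive ones agree, all later ones agree and hence are zero. By this and (2.1), $\sum_{|v|=n}|\varphi(v)|$ is a norm on $Q\cdot\mathcal F$, and so it is equivalent to $\|\varphi\|$. Since $\sum_h\pi(h)\|\Delta_{Q,h}\|\le2|W|$, dominated convergence gives, along the subsequence,

$$\sum_{|h|=t}\pi(h)\int\|\Delta_{Q,h}\|\,\mu(dQ)\longrightarrow0. \tag{5.6}$$

Using the positive and negative parts of $\lambda_Q(h)$, define
$$\psi_h^\pm=\int\lambda_Q(h)^\pm\;\bar\psi_Q\cdot h\;\mu(dQ)\in\mathcal G,\qquad \varepsilon_h=\|q\cdot h-\psi_h^++\psi_h^-\|.$$
By Lemma 1 and (5.6), $\sum_h\pi(h)\varepsilon_h\le\|q-\psi\|+o(1)$.

Under the uniform policy, each nonnegative element of $\mathcal B$ defines a measure on infinite histories. By shift invariance, the measure of $Q\cdot w$ is at most $|\mathcal A|^{|w|}P_Q$. It is therefore carried by the histories whose limiting block frequencies are those of $P_Q$.

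Consider the Borel event that these frequencies belong to some $Q$ with $\lambda_Q(h)<0$. It has full measure for $\psi_h^-$, zero measure for $\psi_h^+$, and nonnegative measure for $q\cdot h$. Consequently $\|\psi_h^-\|\le\varepsilon_h$, and
$$\operatorname{dist}(q\cdot h,\mathcal G)\le\|q\cdot h-\psi_h^+\|\le2\varepsilon_h.$$
Sum over $h$ with weights $\pi(h)$, and use the monotonicity in Lemma 1. □

PROOF OF THEOREM 1. Apply Lemma 7 to $p_h$ and $\pi_h$ for each history of length $t$. This gives $\lim_sE^\pi_s(p,\mathcal G)\le2E^\pi_t(p,\mathcal M)$, and the right side tends to zero by Lemma 6. The nonnegative supermartingale $\operatorname{dist}(p_t,\mathcal G)$ thus tends to zero in expectation and almost surely.

If $\psi\in\mathcal G$ and $\|p_t-\psi\|\le\varepsilon<1$, then $|\psi(\emptyset)-1|\le\varepsilon$. Hence $\psi/\psi(\emptyset)\in\mathcal R_n$ is within $2\varepsilon$ of $p_t$. □

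*Remark 2.* The proof shows that the systems drawn at the root can be taken to be conditionals of members of $\mathcal E$.

## 6. PLANNING AND LEARNING

We now derive the three consequences announced in the introduction.

### 6.1 Exact Root Sampling

Call $p$ *recurrent* if there are an exploring policy and almost surely finite stopping times $T_k\ge k$ such that $\mathbb E\,p_{T_k}(w)\to p(w)$ for every word $w$. In words, the agent can reach arbitrarily late moments at which, if it forgot its experience, it would make nearly its initial predictions. The episodic models in the experiments of [15] are recurrent, with $T_k$ the end of episode $k$.

COROLLARY 1. *A recurrent process satisfies $g$ if and only if it belongs to $\mathcal R_{n(g)}$. In particular, it can be root sampled in dimension $n$ if and only if it satisfies $s_{2n}$.*

PROOF. One direction is (3.2). For the other, Theorem 1 and bounded convergence give $\mathbb E\operatorname{dist}(p_{T_k},\mathcal R_{n(g)})\to0$. Choose a nearly closest mixture for each of the countably many stopped histories, and average these mixtures. The averages belong to $\mathcal R_{n(g)}$ and converge pointwise to $p$, and $\mathcal R_{n(g)}$ is closed. □

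### 6.2 Finite Horizons and Approximate Identities

For planning to a bounded depth, there is a guarantee that is uniform over processes. Let $\operatorname{dist}_L$ denote distance in the seminorm $\max_{|w|\le L}|\varphi(w)|$. Let $\operatorname{def}_k(q)$ be the largest absolute value of the left side of (3.1), for the process $q$, over words of total length at most $k$.

THEOREM 2. *Fix $\mathcal A,\mathcal Z,g,L$ and $\delta,\varepsilon>0$. There is $k$ such that, for every process $p$, every policy whose action probabilities are all at least $\delta$, and every $T\ge k$,*

$$\frac1T\sum_{t<T}\mathbb E\operatorname{def}_k(p_t)\le\frac1k\quad\Longrightarrow\quad\frac1T\sum_{t<T}\mathbb E\operatorname{dist}_L\big(p_t,\mathcal R_{n(g)}\big)\le\varepsilon .$$

PROOF. Suppose that there is a counterexample for each $k$, with horizon $T^{(k)}\ge k$. Let $\Gamma_k$ be the joint law of $p_t$ and the next action, for $t$ uniform below $T^{(k)}$. Pass to a weak limit $\Gamma$ on the compact space $\mathcal P\times\mathcal A$.

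For continuous $F\ge0$, the inequality $\int F(q)\mathbf 1_{a=a'}\,d\Gamma_k\ge\delta\int F(q)\,d\Gamma_k$ passes to the limit. We can therefore choose conditional probabilities $\Gamma(a\mid q)\ge\delta$.

For any continuous $F$ on $\mathcal P$, the function $\tilde F(q,a)=\sum_zq(az)F(q_{az})$ is continuous, with terms of probability zero read as zero. By telescoping, $|\int(\tilde F-F)\,d\Gamma_k|\le2\max|F|/T^{(k)}$. The first marginal of $\Gamma$ is thus invariant for the Markov chain that draws $a$ from $\Gamma(\cdot\mid q)$, draws $z$ with probability $q(az)$, and moves to $q_{az}$.

Each $\operatorname{def}_l$ is continuous and is at most $\operatorname{def}_k$ for $k\ge l$. Hence $\Gamma$-almost every $q$ satisfies $g$. Started from such a $q$, the chain is the sequence of conditionals of $q$ under an exploring policy. Theorem 1 and invariance give $\int\operatorname{dist}_L(q,\mathcal R_{n(g)})\,d\Gamma=0$. But $\operatorname{dist}_L$ is continuous, so this integral is at least $\varepsilon$. □

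Conversely, (3.2) gives $\operatorname{def}_k(q)\le\big(\sum_\sigma|\alpha_\sigma|\big)\operatorname{dist}_k(q,\mathcal R_{n(g)})$. For an arbitrary process under such a policy, the time-averaged error of root sampling therefore vanishes at every fixed depth *if and only if* every time-averaged defect vanishes.

The hypothesis of Theorem 2 also holds when (3.1) is known only for words of length at most $T$, once $T$ is large. The proof does not give an explicit value of $k$.

### 6.3 Learning a Best Response

Let the reward $r(az)\in[0,1]$ be a function of the agent's action and observation. Let $v_L(q)$ be the optimal expected total reward over $L$ steps of a known process $q$, and put $V(q)=\limsup_Lv_L(q)/L$. Early actions can change the other agents permanently, as in Section 4.2, so we compare with what remains attainable at late times.

THEOREM 3. *There is a policy, depending only on $\mathcal A$, $\mathcal Z$ and $r$, such that for every process $p$ that satisfies some rearrangement identity, almost surely*

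$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tr(a_tz_t)\ \ge\ \limsup_{t\to\infty}V(p_t).$$

PROOF. *The policy.* In stage $j$, an *arm* is a deterministic policy of length $j^2$. Let $A_j$ be the number of arms. A *round* with a given arm draws $k$ uniformly from $\{1,\dots,j\}$, plays $k$ uniform steps, runs the arm, and plays $j-k$ further uniform steps. Stage $j$ has three parts:

1. Play $j$ uniform steps.
2. Try each arm for $m_j$ rounds, where $2A_j\exp(-2m_j/j^2)\le2^{-j}$.
3. Repeat rounds with the arm whose rounds earned most. Make this part at least $j+1$ times as long as everything before it together with parts 1 and 2 of the next stage.

All lengths are deterministic, so part 1 makes the policy exploring. Let $Y$ denote the left side of the claimed inequality.

*A fixed system.* Let $Q\in\mathcal E$. By (5.1), the linear maps $\varphi\mapsto\varphi\cdot\bar U_j$ on the finite-dimensional space $Q\cdot\mathcal F$ converge to $\varphi\mapsto\varphi(\emptyset)Q$. Hence there are $e_j\to0$ such that

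$$\|q\cdot\bar U_j-Q\|\le e_j\quad\text{for every conditional }q\text{ of }Q. \tag{6.1}$$

Run any continuation of our policy on a conditional $Q_w$, and consider the stages that it runs in full. Given the past, the mean reward per step in a round is within $e_j+1/j$ of the arm's value per step under $Q$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the selected arm has value per step $v_{j^2}(Q)/j^2-o(1)$ almost surely. Parts 1 and 2 occupy a vanishing fraction of the time, and a round at time $T$ has length $O(\log^2T)$. The martingale strong law gives

$$Y\ge\liminf_Lv_L(Q)/L\quad\text{almost surely}. \tag{6.2}$$

The right side is at least $V(Q_w)$. To see this, start from any conditional of $Q$, play a uniformly chosen number of uniform steps in $\{1,\dots,j\}$, and then play the actions of $w$. By (6.1), the observations match $w$ with probability at least $Q(w)-e_j$. Given a match, the law of the future is within $2e_j/Q(w)$ of $Q_w$.

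Take $j$ large and retry a bounded number of times. For each $\varepsilon>0$, we obtain a constant $C$ such that, for every $L$, reward at least $v_L(Q_w)-\varepsilon L$ can be collected in expectation in $L+C$ steps from any conditional of $Q$. Repeating this block, and then taking $L$ large and $\varepsilon$ small, proves the claim.

*The general case.* By Theorem 1 and Remark 2, $p_t$ is within $\varepsilon_t$ of a mixture $\int q\,\mu_t(dq)$ of such conditionals, where $\varepsilon_t\to0$ almost surely. Convexity of $v_L$, the reverse Fatou lemma and (6.2) give

$$V(p_t)\le\varepsilon_t+\int V(q)\,\mu_t(dq)\le2\varepsilon_t+\mathbb E[Y\mid h_t].$$

Finally, $\mathbb E[Y\mid h_t]\to Y$ almost surely by martingale convergence. □

## 7. RELATED MODELS

Root sampling has been proved sound for known POMDPs [19], Bayes-adaptive MDPs [6] and Bayes-adaptive POMDPs [15, 11]. Those results begin with a latent model and show that a sampler reproduces it. Theorem 1 begins with a condition on observable probabilities and produces the latent model.

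The closest representation theorems are those of de Finetti [3] and of Diaconis and Freedman [4]. Halberstam and Hutchcroft [7] study the transient case of the latter, and Prosdocimi and Finesso [16] relate partially exchangeable hidden Markov processes to countable mixtures of Markov chains. These works rely on symmetry with respect to observed counts and have no actions. Jackson, Kalai and Smorodinsky [8] obtain learnable representations from an asymptotic mixing condition, without a finite bound on the dimension of the components. Algebraic equations for a single finite-dimensional process are also known [18], but rank conditions are not preserved by mixing.

The easy implication (3.2) has a counterpart in physics. Navascués and Vértesi [14], who credit an earlier observation of Werner, use matrix identities to annihilate matrix product states and to test mixtures of them. They leave the completeness of their quantum hierarchy open, and our classical results do not settle it.

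Several of our tools are borrowed. Lemma 2 combines ergodic decomposition with the classical substitution of matrix units, and serves only as a starting point for the nonstationary argument. Expanding a Capelli polynomial and inducting on its order come from the work of Razmyslov and Zubrilin, as presented in [10]. Lemma 3 is a form of merging of opinions [2], and the informative experiments in its part (a) resemble those in [13]. Random play is used as an approximate reset in [5], for connected finite POMDPs. The new steps are Lemmas 4 to 7, which turn an algebraic identity into convergence of the conditional process under adaptive control.

## 8. CONCLUSIONS

We gave an observable condition under which an exploring agent may eventually treat its environment and all other agents as a single fixed unknown system. One linear relation among reorderings of $d$ blocks makes root sampling in dimension at most $d/2$ asymptotically sound for all rollout policies and depths. The surroundings need not be stationary or have finitely many states. For recurrent systems the representation is exact, and with observed rewards a long-run best response can be learned without knowing $d$.

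Two questions remain. Theorem 1 admits no uniform rate, but an explicit bound in Theorem 2 would give a time to convergence for bounded-depth planning. It would also be useful to draw the root sample efficiently from a simulator of the process, since our proof shows only that the mixture exists.

## APPENDIX

PROOF OF LEMMA 2. Each $q\cdot\bar U_N$ is a process that satisfies $g$. By compactness, a subsequence converges to a process $s$ that satisfies $g$. Since $|q(\bar U_NUv)-q(\bar U_Nv)|\le2/N$, we have $s\cdot U=s$, which says that $P_s$ is invariant under the shift $\Theta$.

Take the ergodic decomposition of $P_s$. For a component $P$, put $Q(w)=|\mathcal A|^{|w|}P[w]$, where $[w]$ is the cylinder of $w$. Ergodicity gives (5.1) for $Q$. We show that almost every $Q$ belongs to $\mathcal E$.

First, fix $u$ and $a$. Under $P_s$, the variables
$$\mathbf 1\{h_t\text{ ends in }u\}\,\big(\mathbf 1\{a_{t+1}=a\}-1/|\mathcal A|\big)$$
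are bounded martingale differences, so their averages tend to zero. The ergodic theorem gives $\sum_zP[u\,az]=P[u]/|\mathcal A|$ for almost every component. Thus $Q$ is a process.

Second, let $f=u\,g(w_1,\dots,w_d)\,v=\sum_{|w|=l}f_w\,w$. Since $s(fv')=0$ for all words $v'$, the signed measure
$$B\mapsto\sum_wf_w\,P_s\big([w]\cap\Theta^{-l}B\big)$$
vanishes on cylinders, and hence on all Borel sets. Taking $B$ invariant shows that $Q(f)=0$ for almost every component. There are countably many such $f$, so almost every $Q$ satisfies $g$.

Third, suppose that such a $Q$ has dimension at least $r$. The bilinear form $(f,f')\mapsto Q(ff')$ has rank at least $r$, so there are $f_i,f'_j\in\mathcal F$ with $Q(f_if'_j)=\mathbf 1_{i=j}$ for $i,j\le r$. Given $r\times r$ matrix units $E_{i_1j_1},\dots,E_{i_dj_d}$, put $y_k=f'_{i_k}\bar U_{N_k}f_{j_k}$. Let $N_1,\dots,N_d$ tend to infinity one after another. By (5.1),

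$$Q\big(f_i\,y_{\sigma(1)}\cdots y_{\sigma(d)}\,f'_j\big)\longrightarrow Q(f_if'_{i_{\sigma(1)}})\,Q(f_{j_{\sigma(1)}}f'_{i_{\sigma(2)}})\cdots Q(f_{j_{\sigma(d)}}f'_j).$$

This is the $(i,j)$ entry of the product of the matrix units in the order $\sigma$. Since $Q$ satisfies $g$, the polynomial $g$ vanishes on matrix units, and by multilinearity on all $r\times r$ matrices. Hence $r\le n(g)$. □

PROOF OF LEMMA 3. We may assume $q(\emptyset)>0$. Define
$$\Phi_t=\sum_{|h|=t}\pi(h)q(h)\lambda(h)^2\in[0,q(\emptyset)].$$
By (2.1), $\lambda(h_t)$ is a martingale under the normalized weights $\pi(h)q(h)$. Therefore

$$\Phi_{t+L}-\Phi_t=\sum_{|h|=t}\pi(h)\sum_{|v|=L}\pi_h(v)\,q(hv)\,\big(\lambda(hv)-\lambda(h)\big)^2. \tag{A.1}$$

Also, $\Delta_h(v)=q(hv)\big(\lambda(hv)-\lambda(h)\big)$.

For (a), fix $\zeta>0$ and build $\pi$ in segments. If some $\varphi$ has $\sum_h\pi(h)\|\Delta_h\|>\zeta$ at the current length, append continuations of a common length $L$ such that $\sum_{h,v}\pi(h)\pi_h(v)|\Delta_h(v)|>\zeta$. By (A.1) and the Cauchy–Schwarz inequality, the potential $\Phi$ of that $\varphi$ increases by at least $\zeta^2/q(\emptyset)$. No other potential decreases. The construction therefore stops after finitely many segments.

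For (b), use $\pi_h(v)\ge\rho_t(L)$ in (A.1). Since $\sum_{h,v}\pi(h)q(hv)=|\mathcal A|^Lq(\emptyset)$, the Cauchy–Schwarz inequality gives
$$\rho_t(L)\,r_t^2\le|\mathcal A|^Lq(\emptyset)\,(\Phi_{t+L}-\Phi_t).$$
The differences $\Phi_{t+L}-\Phi_t$ sum to at most $Lq(\emptyset)$. □
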